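# WEIGHT-DATA ALIGNMENT HELPS AT EVERY SIZE, DEPTH AND TRAINING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A target is widely believed to be easier to learn when it lies along the leading principal directions of the data. Mel and Pennington formalized this belief as a partial order on weight-data alignments and derived its consequences from an asymptotic formula for ridge regression. We show that the order is an exact law of gradient training. In the linearized random feature model with Gaussian covariates, stronger alignment never increases the expected test error, for any covariance, sample size, width, depth, weight decay or stopping time. The law holds for every spectral algorithm whose residual filter is convex. Convexity is necessary and sufficient for it to hold direction by direction, and principal component regression can violate it. We also prove, at every finite size, that aligned targets have diminishing returns to width, which limits the ridgeless learning curve to two descents. Finally, the alignment law passes to deep nonlinear random networks in the proportional limit.

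## 1 INTRODUCTION

Why do large models learn natural tasks from so few examples? A standard answer is that natural targets put most of their power on the leading eigendirections of the data, and that gradient methods learn those directions first. With unlimited data and width, the second claim is immediate: gradient flow shrinks the error along an eigenvalue $\lambda$ by the factor $e^{-t\lambda}$.

With finitely many samples and features, the eigendirections are coupled. Whatever has not been learned in one direction is fitted, wrongly, by all the others. This leakage can dominate the test error, and it is one reason why more data, more parameters and more training can each hurt. It is not evident that more alignment cannot hurt too.

Mel & Pennington (2022) showed that it cannot in their high-dimensional formula for ridge regression with one hidden layer. They also showed that the ridgeless limit of the formula has at most two parameter-wise descents when the target is aligned. Their arguments analyze the formula, so they leave open whether these laws belong to the learning problem itself, and which algorithms obey them. We address both questions without computing the test error.

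### 1.1 CONTRIBUTIONS

In this paper, we:

1. Prove that alignment orders the test error, training error and bias exactly, at all sizes and depths, for every convex filter, including gradient flow at any stopping time (Section 3.1);
2. Show that convexity is equivalent to the directionwise form of this law, and that a monotone filter can reverse the order of the total errors (Section 3.2);
3. Prove that the approximation error of an aligned target is convex in the width, and deduce an exact double descent theorem (Section 3.3);
4. Transfer the alignment law to deep nonlinear networks in the proportional limit (Section 3.4).

### 1.2 RELATED WORK

The closest results are Propositions 3.3 and 3.4 of Mel & Pennington (2022), which build on Wu & Xu (2020), Mel & Ganguli (2021) and Tripuraneni et al. (2021). For kernel ridge regression, Bordelon et al. (2020) and Canatar et al. (2021) ordered the mode errors using statistical physics approximations. We take the cumulative measure of alignment from the latter paper. Simon et al. (2023) proved exact monotonicity properties of learnability, a linear functional of the ridge predictor, but their formulas for the test error are approximate.

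For gradient methods, Ali et al. (2019), Wu et al. (2025) and Kim et al. (2026) compare risks up to constant factors. Bordelon et al. (2024) give a mean-field description, and Cheng (2026) gives dimension-free approximations for spectral filters. Such results cannot order two errors that differ by less than the approximation error. Proposition 3.1 below shows that the exact order can indeed be reversed.

The inverse-Wishart calculations in Section 3.3 are classical (Breiman & Freedman, 1983; Belkin et al., 2020); the convexity in the width is what we add. Our two substantial external tools are the eigenvector moment flow of Bourgade & Yau (2017) and, in Section 3.4 only, a resolvent theorem of Louart et al. (2018).

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP AND NOTATION

We observe $m$ independent samples
$$x\sim\mathcal N(0,\Sigma),\qquad y=\beta^\top x/\sqrt{n_0}+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2),$$
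where $\beta\in\mathbb R^{n_0}$ is either deterministic or an independent centered Gaussian vector. Let $\lambda_i>0$ and $v_i$ be the eigenvalues and eigenvectors of $\Sigma$, and let $q_i=\mathbb E(v_i^\top\beta)^2$. The *signal profile* is $p_i=\lambda_iq_i/n_0$, normalized so that $\sum_ip_i=1$.

A random network of depth $L$ has features $f_0=x$ and
$$f_l=\sigma\big(W_lf_{l-1}/\sqrt{n_{l-1}}\big),\qquad l=1,\dots,L,\tag{1}$$
where the $W_l\in\mathbb R^{n_l\times n_{l-1}}$ have independent standard Gaussian entries. Its *linearization* is
$$f_l=\sqrt{\rho_l}\,W_lf_{l-1}/\sqrt{n_{l-1}}+\sqrt{\omega_l}\,\theta_l,\tag{2}$$
where $\rho_l,\omega_l\ge0$ and $\theta_l$ is a standard Gaussian vector drawn afresh for each input.

For $L=1$, Eq. (2) is the model in which Mel and Pennington carry out their calculations, with $\omega_1$ equal to their $\eta-\zeta$. For $L=1$ and $\omega_1=0$ it is the random projection model used in the theory of scaling laws, and for $L=0$ it is linear regression. We use Eq. (2) everywhere except in Section 3.4.

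Let $F$ be the matrix of last-layer training features and $Y$ the row vector of labels. Put $K=F^\top F/n_L$ and $K_x=F^\top f_L(x)/n_L$. A spectral algorithm predicts
$$\hat y(x)=Y\,g(K)\,K_x,\qquad g(s)=\frac{1-r(s)}{s},\tag{3}$$
where $r(s)$ is the fraction of the labels left unfitted at the eigenvalue $s$. The value $g(0)$ does not affect the prediction. We study
$$E_{\rm test}=\mathbb E\Big(\frac{\beta^\top x}{\sqrt{n_0}}-\hat y(x)\Big)^2,\qquad B=\mathbb E\Big(\frac{\beta^\top x}{\sqrt{n_0}}-\mathbb E[\hat y(x)\mid x,\beta]\Big)^2,\qquad E_{\rm train}=\frac1m\mathbb E\|Yr(K)\|^2 .$$

### 2.2 ASSUMPTIONS

**Assumption 1.** *The filter $r:[0,\infty)\to\mathbb R$ is Lipschitz and $r(0)=1$.*

We call $r$ a *convex filter* if it is also nonnegative, nonincreasing and convex. The exact results place no condition on the dimensions or on the spectrum of $\Sigma$.

### 2.3 A FAMILY OF CONVEX FILTERS

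Gradient flow on the readout weights, started at zero and run for time $t$ with weight decay $\gamma\ge0$, has the convex filter
$$r(s)=e^{-t(s+\gamma)}+\gamma\int_0^te^{-u(s+\gamma)}\,du .$$
Ridge regression has $r(s)=\gamma/(\gamma+s)$.

Products and averages of convex filters are convex filters. This covers iterate averaging and implicit gradient descent with arbitrary steps, for which $r(s)=\prod_t(1+\eta_ts)^{-1}$. It also covers $r(s)=\prod_t(1-\eta_ts)_+$, which coincides with ordinary gradient descent whenever no step exceeds $1/\|K\|$.

### 2.4 THE STRENGTH OF ALIGNMENT

**Definition 2.1.** *Fix $\Sigma$. The profile $p$ is* more strongly aligned *than $p'$, written $p\succeq p'$, if*
$$\sum_{i:\lambda_i\ge t}p_i\ \ge\sum_{i:\lambda_i\ge t}p_i'\qquad\text{for every }t.$$
*A profile is* aligned *if its average over each eigenspace is a nondecreasing function of the eigenvalue.*

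Mel and Pennington require the ratio of the eigenspace averages of $q$ and $q'$ to be nondecreasing. The corresponding difference of profiles then changes sign at most once and sums to zero, so $p\succeq p'$. Their aligned targets are also aligned in our sense. Both of our hypotheses are thus weaker than theirs.

## 3 MAIN RESULTS

### 3.1 ALIGNMENT ORDERS THE ERROR EXACTLY

**Theorem 3.1.** *Let $r$ be a convex filter, and let $L\ge0$, $m$, $n_0,\dots,n_L$, $\rho_l$, $\omega_l$ and $\Sigma$ be arbitrary. There are numbers $R_i$ and $R_\epsilon$, independent of the target, such that*
$$E_{\rm test}=\sum_ip_iR_i+\sigma_\epsilon^2R_\epsilon\qquad\text{and}\qquad\lambda_i\ge\lambda_j\ \Longrightarrow\ R_i\le R_j .$$
*The bias and the training error have representations of the same kind. Consequently, if $p\succeq p'$, then*
$$E_{\rm test}(p)\le E_{\rm test}(p'),\qquad B(p)\le B(p'),\qquad E_{\rm train}(p)\le E_{\rm train}(p').$$

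The learning curves of two comparable targets therefore never cross, whether they are plotted against sample size, width, depth or time. The order persists when these parameters are tuned separately for each target. In particular, the better aligned target reaches any prescribed error with no more data, parameters or training time.

**Remark 3.1.** Ridge regression with $L=0$ is an easy special case, because it is a Bayes rule and can be compared with the rule that swaps two eigenvalues. That argument covers neither early stopping nor hidden layers. For general filters we prove a differential inequality on the space of $2\times2$ covariance matrices (Appendices A and B). For hidden layers we show that Wishart eigenvectors preserve monotone profiles (Appendix C).

### 3.2 CONVEXITY IS THE DIVIDING LINE

Take $L=0$ and $\sigma_\epsilon=0$, and write $\hat y(x)=\hat\beta^\top x/\sqrt{n_0}$. When all the signal lies along $v_i$, let
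$$e_{ki}=\frac{\lambda_k}{n_0}\,\mathbb E\big(v_k^\top(\hat\beta-\beta)\big)^2$$
be the error incurred along $v_k$. Thus $R_i=\sum_ke_{ki}$.

**Theorem 3.2.** *For a continuously differentiable filter, the following are equivalent.*

*(a) It is a convex filter.*

*(b) For all $m$, $n_0$, $\Sigma$ and all $i\ne j$ with $\lambda_i\ge\lambda_j$,*
$$e_{ii}+e_{ji}\le e_{ij}+e_{jj}\qquad\text{and}\qquad e_{ki}\le e_{kj}\quad\text{for every }k\notin\{i,j\}.$$
*The implication from (a) to (b) does not require differentiability.*

Condition (b) says that the better aligned target leaks less into each of the other directions. Equivalently, its advantage survives every covariate shift that rescales the eigendirections at test time and treats $v_i$ and $v_j$ alike.

With unlimited data, any nonnegative nonincreasing filter orders the total error. This fails at finite sample size.

**Proposition 3.1.** *Let $m\ge5$, $n_0=3$ and $L=0$. There is a smooth nonincreasing filter, equal to $1$ near zero and to $0$ beyond a threshold, and a covariance with $\lambda_1>\lambda_2$, for which $R_1>R_2$.*

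This filter is principal component regression with a smoothed cutoff.

### 3.3 ALIGNMENT LIMITS THE LEARNING CURVE TO DOUBLE DESCENT

Let $L=1$ and $\rho_1,\omega_1>0$. Write $E(n)$ for the test error of the ridgeless predictor $YK^\dagger K_x$ at width $n_1=n$. Write $\Delta_n$ for the expected error of the best readout at that width, which is the approximation error.

**Theorem 3.3.** *If the target is aligned, then $\Delta_n$ is convex in $n$. Moreover, for every $m\ge3$:*

1. *On $1\le n\le m-2$, $E(n)$ is nonincreasing up to some width and nondecreasing afterwards.*
2. *For $|n-m|\le1$, $E(n)$ is infinite.*
3. *On $n\ge m+2$, $E(n)$ is decreasing.*

The cliffs that Mel and Pennington found can be arbitrarily steep on a logarithmic error scale. Theorem 3.3 shows that, for an aligned target, each new feature nevertheless removes no more approximation error on average than the previous one.

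### 3.4 NONLINEAR NETWORKS INHERIT THE ORDER

Theorem 3.1 cannot hold exactly for every activation. Take $\sigma(z)=z^2$, $L=m=1$, $n_0=2$, and ridge regression. The prediction is even in $x$, so it is uncorrelated with the target. Letting $\gamma\to\infty$ and then $\lambda_2\to0$ gives
$$\frac{R_1-1}{R_2-1}\to\frac{\mathbb E\xi^6}{\mathbb E\xi^4}=5,\qquad\xi\sim\mathcal N(0,1).$$
For nonlinear networks we therefore prove an asymptotic statement.

**Proposition 3.2.** *Fix $L$, a convex filter and a nonzero odd Lipschitz activation. Let $m,n_0,\dots,n_L\to\infty$ with ratios bounded above and below, with $\|\Sigma\|$ bounded, and with $\operatorname{tr}\Sigma/n_0\to s_0>0$. For $\xi\sim\mathcal N(0,1)$, put*
$$s_l=\mathbb E\,\sigma(\sqrt{s_{l-1}}\xi)^2,\qquad\rho_l=\frac{\big(\mathbb E\,\xi\,\sigma(\sqrt{s_{l-1}}\xi)\big)^2}{s_{l-1}},\qquad\omega_l=s_l-\rho_ls_{l-1}.$$
*Then the test errors of the networks (1) and (2) differ by $o(1)$. In particular, for the nonlinear network, $p\succeq p'$ implies $E_{\rm test}(p)\le E_{\rm test}(p')+o(1)$.*

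## 4 CONCLUSIONS

The benefit of alignment does not depend on a high-dimensional limit or on training to convergence. It holds exactly for convex filters, and each linearized random layer preserves it. The same eigenvector lemma that handles the layers also limits aligned targets to double descent.

Our exact results require Gaussian covariates and frozen, linearized features. Theorem 3.3 concerns ridgeless regression, and we have not extended Mel and Pennington's ordering of the bias-to-variance ratio. Natural next questions concern multi-pass stochastic gradient descent, trained hidden layers, and the exact class of filters that order the total error without covariate shift.

# Supplementary Material

Until Appendix F we absorb the factor $1/n_0$ into the eigenvalues and write $\Lambda=\operatorname{diag}(\lambda_i)$. The divided difference of a function $h$ is $h[s,t]=(h(s)-h(t))/(s-t)$, with $h[s,s]=h'(s)$.

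## A USEFUL IDENTITIES AND INEQUALITIES

This section is deterministic. Fix $k\in\{1,2\}$, a positive semidefinite $m\times m$ matrix $N$, and an $m\times k$ matrix $Z$. For a positive definite $k\times k$ matrix $\Gamma$ and a smooth function $h$ on $[0,\infty)$, set
$$K=N+Z\Gamma Z^\top,\qquad T_h=h(0)I+\Gamma Z^\top\,h[0,\cdot](K)\,Z .$$

Let $X=(Z\Gamma^{1/2},N^{1/2})$. Then $XX^\top=K$ and $h(X^\top X)=h(0)I+X^\top h[0,\cdot](K)X$. Let $s_a\ge0$ be the eigenvalues of $X^\top X$, and let $u_a\in\mathbb R^k$ be the first $k$ coordinates of corresponding orthonormal eigenvectors. The upper left block gives
$$T_h=\Gamma^{1/2}P_h\Gamma^{-1/2},\qquad P_h=\sum_ah(s_a)u_au_a^\top,\qquad\sum_au_au_a^\top=I.\tag{S1}$$

For $k=2$, let $\partial_1$ and $\partial_2$ be the derivatives in $\Gamma_{11}$ and $\Gamma_{22}$. Let $\partial_\times$ be the derivative in the common value of $\Gamma_{12}=\Gamma_{21}$.

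**Lemma A.1.** *(i) If $Nv=\ell v$, then $v^\top h[0,\cdot](K)Z=v^\top Z\,T_{h[\ell,\cdot]}$.*

*(ii) If $k=1$, then $dT_h/d\Gamma=\Gamma^{-1}\sum_{a,b}h[s_a,s_b]\,s_b\,u_a^2u_b^2$.*

*(iii) If $k=2$, $\zeta\in\mathbb R^2$ is fixed and $\xi=T_h^\top\zeta$, then*
$$\begin{pmatrix}2\partial_2\xi_1-\partial_\times\xi_2\\ 2\partial_1\xi_2-\partial_\times\xi_1\end{pmatrix}=\frac{\Gamma}{\det\Gamma}\,(T_h^\top-\delta_hI)\,\zeta,$$
*where $\delta_h=\sum_{a<b}\tilde h[s_a,s_b]\det(u_a,u_b)^2$ and $\tilde h(s)=sh(s)$.*

*Proof.* All three identities are linear in $h$, and it suffices to check them for $h(s)=\gamma/(\gamma+s)$. Indeed, expansion in $1/\gamma$ then gives them for polynomials. Polynomial approximation in $C^3$ on a bounded interval gives them for smooth $h$.

For this $h$, we have $T:=T_h=I-\Gamma M$ with $M=Z^\top(K+\gamma)^{-1}Z$. Since $dM=-M\,d\Gamma\,M$,
$$dT=-T\,d\Gamma\,M.\tag{S2}$$

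(i) Multiply the identity $(N+\gamma)(K+\gamma)^{-1}Z=ZT$ by $v^\top$. Then use $h[0,s]=-1/(\gamma+s)$ and $h[\ell,s]=-h(s)/(\gamma+\ell)$.

(ii) By Eq. (S1), $T=\sum_a\gamma u_a^2/(\gamma+s_a)$ and $M=(1-T)/\Gamma=\Gamma^{-1}\sum_bs_bu_b^2/(\gamma+s_b)$. Substitute these in Eq. (S2).

(iii) By Eq. (S2), $d\xi=-M\,d\Gamma\,\xi$. The left side is therefore
$$(M_{22}\xi_1-M_{12}\xi_2,\ M_{11}\xi_2-M_{12}\xi_1)^\top=\operatorname{adj}(M)\,T^\top\zeta .$$
The adjugate is linear on $2\times2$ matrices, so $\operatorname{adj}(T^\top)=I-\operatorname{adj}(\Gamma)\operatorname{adj}(M)$. Multiplying on the right by $T^\top$ gives
$$\operatorname{adj}(\Gamma)\operatorname{adj}(M)T^\top=T^\top-(\det T)I .$$
Here $\operatorname{adj}(\Gamma)^{-1}=\Gamma/\det\Gamma$. Finally, Cauchy–Binet gives $\det T=\sum_{a<b}h(s_a)h(s_b)\det(u_a,u_b)^2$. This equals $\delta_h$, because $h(s)h(t)=\tilde h[s,t]$. $\square$

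For a symmetric $2\times2$ matrix $R$ depending on $\Gamma$, define
$$\mathcal DR=\partial_2R_{11}+\partial_1R_{22}-\partial_\times R_{12}.$$

**Lemma A.2.** *Let $h$ be smooth, nonnegative and nonincreasing.*

*(i) If $k=1$, then $T_h^2$ is nonincreasing in $\Gamma$.*

*(ii) If $k=2$, then $\mathcal D(T_h^\top\zeta\zeta^\top T_h)\ge0$ for every fixed $\zeta$.*

*Proof.* (i) Eq. (S1) gives $T_h\ge0$, and Lemma A.1(ii) gives $dT_h/d\Gamma\le0$.

(ii) By the product rule, $\mathcal D(\xi\xi^\top)$ is the inner product of $\xi$ with the vector in Lemma A.1(iii). Hence, by Eq. (S1),
$$\mathcal D(\xi\xi^\top)=\frac{1}{\det\Gamma}\,\zeta^\top\Gamma^{1/2}P_h(P_h-\delta_hI)\Gamma^{1/2}\zeta .$$
Since $P_h$ is positive semidefinite, it suffices to show that $\delta_h\le\lambda_{\min}(P_h)$.

For $s\le t$,
$$\tilde h[s,t]=h(t)+s\,h[s,t]\le h(t)=\min\{h(s),h(t)\}.$$
Put $\Pi_\tau=\sum_{a:h(s_a)>\tau}u_au_a^\top$. Its eigenvalues lie in $[0,1]$, and $P_h=\int_0^\infty\Pi_\tau\,d\tau$. Using Cauchy–Binet again,
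$$\delta_h\le\int_0^\infty\det\Pi_\tau\,d\tau\le\int_0^\infty\lambda_{\min}(\Pi_\tau)\,d\tau\le\lambda_{\min}(P_h).\qquad\square$$

## B LINEAR REGRESSION

Let $z_i\in\mathbb R^m$ collect the standardized $i$th coordinates of the training inputs. These are independent standard Gaussian vectors, and $K=\sum_i\lambda_iz_iz_i^\top$. A target along $v_i$ has labels $z_i$. Thus
$$e_{ki}=\mathbb E\,T_{ki}^2,\qquad T_{ki}=\delta_{ki}-\lambda_kz_k^\top g(K)z_i.\tag{S3}$$
Equivalently, $T=\Lambda^{1/2}r(S)\Lambda^{-1/2}$, where $S_{ij}=\sqrt{\lambda_i\lambda_j}\,z_i^\top z_j$.

### B.1 THEOREM 3.2: CONVEXITY IS SUFFICIENT

We may assume that $r$ has bounded derivatives of all orders. To see this, replace it by $\int r(s+t)\psi(t)\,dt\big/\int r(t)\psi(t)\,dt$, where $\psi$ is a smooth density supported in $(0,1/n)$. These are convex filters. Their functions $g$ are uniformly bounded and converge on $(0,\infty)$, so the $e_{ki}$ converge.

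For such $r$, the integrands below and their first derivatives are bounded by polynomials in the Gaussian variables. We may therefore differentiate under the expectation.

Put $r_\ell=-r[\ell,\cdot]$, so that $g=r_0$. For a convex filter, *$r$ and every $r_\ell$ are nonnegative and nonincreasing*. This is the only use of convexity.

**Step 1: removing cross terms.** Let $Z$ consist of one or two of the columns $z_i$, and let $N$ be the part of $K$ formed by the other columns. Let $w$ be a function of those other columns, and condition on them. Choose an orthonormal eigenbasis $(\varphi_a)$ of $N$ with eigenvalues $\ell_a$, and put $\zeta_a=Z^\top\varphi_a$.

The reflection $O=I-2\varphi_a\varphi_a^\top$ commutes with $N$. Replacing $Z$ by $OZ$ preserves its law and replaces $g(K)Z$ by $Og(K)Z$. Distinct rows of $g(K)Z$ in this basis are therefore uncorrelated. By Lemma A.1(i), for every $\Gamma$,
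$$\mathbb E\big[Z^\top g(K)ww^\top g(K)Z\big]=\mathbb E\sum_a(w^\top\varphi_a)^2\;T_{r_{\ell_a}}^\top\zeta_a\zeta_a^\top T_{r_{\ell_a}}.\tag{S4}$$
None of $w$, $\varphi_a$, $\ell_a$, $\zeta_a$ depends on $\Gamma$.

**Step 2: one eigenvalue.** Take $Z=z_i$ and $\Gamma=\lambda_i$. Then $T_{ii}=T_r$, and for $k\ne i$ the error $e_{ki}$ is given by Eq. (S4) with $w=\lambda_kz_k$. Lemma A.2(i) yields
$$\partial e_{ki}/\partial\lambda_i\le0\qquad\text{for all }k,i.\tag{S5}$$

**Step 3: two eigenvalues.** Relabel so that $(i,j)=(1,2)$. Take $Z=(z_1,z_2)$ and let $\Gamma$ range over all positive definite $2\times2$ matrices. Let $R(\Gamma)$ be one of the following:

- $\mathbb E\,T_r^\top T_r$, whose diagonal entries at $\Gamma=\operatorname{diag}(\lambda_1,\lambda_2)$ are $e_{11}+e_{21}$ and $e_{12}+e_{22}$;
- the matrix (S4) with $w=\lambda_kz_k$ for some $k\ge3$, whose diagonal entries there are $e_{k1}$ and $e_{k2}$.

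In both cases we must show $R_{11}\le R_{22}$. We use three facts.

First, $\mathcal DR\ge0$ by Lemma A.2(ii). In the first case, apply the lemma to the two coordinate vectors $\zeta$ and add.

Second, $\partial_1R_{11}\le0$ and $\partial_2R_{22}\le0$ at diagonal $\Gamma$, by Eq. (S5).

Third, $ZO$ has the same law as $Z$ for $O\in O(2)$, so $R(O\Gamma O^\top)=OR(\Gamma)O^\top$. In particular, $R$ is diagonal when $\Gamma$ is. Differentiating along rotations at a diagonal $\Gamma$ gives
$$(\Gamma_{11}-\Gamma_{22})\,\partial_\times R_{12}=R_{11}-R_{22}.$$

Now set $\bar\lambda=(\lambda_1+\lambda_2)/2$, and let $\phi(t)=R_{22}-R_{11}$ at $\Gamma=\operatorname{diag}(\bar\lambda+t,\bar\lambda-t)$. The third fact gives $\phi(0)=0$ and $\phi(t)/(2t)=-\partial_\times R_{12}$. Hence, for $0<t<\bar\lambda$,
$$\phi'(t)+\frac{\phi(t)}{2t}=-\partial_1R_{11}-\partial_2R_{22}+\mathcal DR\ \ge\ 0 .$$
So $\sqrt t\,\phi(t)$ is nondecreasing, and $\phi\ge0$. Taking $t=(\lambda_1-\lambda_2)/2$ proves (b). $\square$

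### B.2 THEOREM 3.2: CONVEXITY IS NECESSARY

Take $n_0=3$ and $\lambda_i=s_i/m$ with distinct $s_i>0$, and let $m\to\infty$. The matrix $\sqrt m\,(S-\operatorname{diag}(s_i))$ has bounded moments and a Gaussian limit whose $(k,i)$ entry has variance $s_ks_i$ for $k\neq i$.

The map $S\mapsto r(S)$ is Lipschitz in Frobenius norm, and its derivative at $\operatorname{diag}(s_i)$ multiplies the $(k,i)$ entry by $r[s_k,s_i]$. Therefore
$$e_{ii}\to r(s_i)^2,\qquad m\,e_{ki}\to s_k^2\,r[s_k,s_i]^2\quad(k\ne i).$$

The first inequality in (b) shows that $|r|$ is nonincreasing. Since $r$ is continuous and $r(0)=1$, it is nonnegative and nonincreasing. The second inequality then shows that $r[s_3,\cdot]$ is nondecreasing for every $s_3$. Hence $r$ is convex. $\square$

### B.3 PROPOSITION 3.1

Let $r(s)=r_*(s/\varepsilon)$, where $r_*$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Then $g$ vanishes near zero, and $|g|\le1/s$ and $|g'|\le C/s^2$ uniformly in $\varepsilon$.

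Set $\lambda_3=1$. By Eq. (S3), $R_1(\lambda_1,\lambda_2)$ is continuously differentiable up to the origin, and $R_2(\lambda_1,\lambda_2)=R_1(\lambda_2,\lambda_1)$.

At the origin, $K=\chi\,uu^\top$, where $\chi=\|z_3\|^2$ and $u=z_3/\sqrt\chi$. The derivative of $g(K)u$ in a direction $H$ is
$$g'(\chi)(u^\top Hu)u+\frac{g(\chi)}{\chi}(I-uu^\top)Hu .$$
Insert $H=z_1z_1^\top$ and $H=z_2z_2^\top$ in Eq. (S3), and average over $z_1,z_2$. With $g,g'$ evaluated at $\chi$, this gives
$$\partial_{\lambda_1}R_1(0,0)=2\,\mathbb E\big[-g+3\chi gg'+(m-1)g^2\big],\qquad\partial_{\lambda_2}R_1(0,0)=2\,\mathbb E[\chi gg'].$$
As $\varepsilon\to0$, dominated convergence shows that their difference tends to
$$2\,\mathbb E\Big[-\frac1\chi+\frac{m-3}{\chi^2}\Big]=\frac{2}{(m-2)(m-4)}>0 .$$
Fix a small $\varepsilon$, and then take $\lambda_1=2\lambda_2$ sufficiently small. This gives $R_1>R_2$. $\square$

## C WISHART EIGENVECTORS PRESERVE MONOTONE PROFILES

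**Lemma C.1.** *Let $\lambda_1\ge\dots\ge\lambda_d>0$, and let $C=\sum_{a=1}^n\xi_a\xi_a^\top$ with independent $\xi_a\sim\mathcal N(0,\Lambda)$. Write $C=U\operatorname{diag}(c)U^\top$, where $c_1\ge\dots\ge c_d$ and $U$ is chosen uniformly among the admissible eigenbases. Put $D_{ik}=\mathbb E[U_{ik}^2\mid c]$. Then both $D$ and $D^\top$ map nonincreasing vectors to nonincreasing vectors.*

*Proof.* The joint density of the $\xi_a$ is proportional to $\exp(-\frac12\operatorname{tr}\Lambda^{-1}C)$. Given $c$, the density of $U$ with respect to Haar measure is thus proportional to
$$\exp\operatorname{tr}\big(\operatorname{diag}(a)\,U\operatorname{diag}(c)\,U^\top\big),\tag{S6}$$
where $a_i=-1/(2\lambda_i)$ is nonincreasing in $i$. We prove the claim under (S6) for all nonincreasing real vectors $a$ and $c$. Transposing $U$ exchanges their roles, so it suffices to treat $D$. By continuity, we may take the $a_i$ distinct and consider only almost every $c$.

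Let $H(t)$ be a symmetric matrix Brownian motion started at $\operatorname{diag}(a)$. Normalize it so that $H(1)$ has density proportional to $\exp(-\frac12\operatorname{tr}(H-\operatorname{diag}a)^2)$. Given that $H(1)$ has spectrum $c$, its eigenvectors have the law (S6).

We use the one-particle case of the eigenvector moment flow (Bourgade & Yau, 2017). Almost surely the eigenvalues $c_1(t)>\dots>c_d(t)$ never collide. Given their entire path, the matrix $P(t)$ of conditional expectations of $U_{ik}(t)^2$ solves
$$P'(t)=P(t)Q(t),\qquad P(0)=I,$$
where $Q_{kl}=\frac12(c_k(t)-c_l(t))^{-2}$ for $k\ne l$, and the rows of $Q$ sum to zero.

Consider the step vector $f_k=\mathbf 1\{k\le j\}$. Then
$$(Qf)_k=-\sum_{l>j}Q_{kl}\quad(k\le j),\qquad(Qf)_k=\sum_{l\le j}Q_{kl}\quad(k>j).$$
Each expression is nonincreasing in $k$ on its range, because $Q_{kl}$ decreases with $|c_k-c_l|$. For small $\varepsilon$, the drop of $f+\varepsilon Qf$ between $j$ and $j+1$ remains positive. Thus $f+\varepsilon Qf$ is nonincreasing.

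Every nonincreasing vector is a constant plus a nonnegative combination of step vectors. So $I+\varepsilon Q(t)$ preserves nonincreasing vectors, for $\varepsilon$ small uniformly in $t\in[0,1]$ along the given path. The matrix $P(1)$ is a limit of products of such matrices, and has the same property. So does $D=\mathbb E[P(1)\mid c(1)=c]$. $\square$

## D PROOF OF THEOREM 3.1

We now include the test input as sample $0$. Let $Z$ be an $(m+1)\times d$ standard Gaussian matrix with columns $z_i$.

Consider a continuous map $\Psi$, of polynomial growth, from positive semidefinite $(m+1)\times(m+1)$ matrices to matrices of that size. For diagonal $\Lambda$ with nonnegative entries, put
$$\Psi_i(\Lambda)=\mathbb E\,z_i^\top\Psi(Z\Lambda Z^\top)z_i .$$
The analogous expectation with $z_i$ and $z_j$, $i\ne j$, vanishes by the symmetry $z_i\mapsto-z_i$. Call $\Psi$ *ordered* if $\lambda_i\ge\lambda_j$ implies $\Psi_i\le\Psi_j$, for every $d$ and $\Lambda$. By continuity it suffices to check positive definite $\Lambda$.

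**Lemma D.1.** *Let $\rho,\omega\ge0$, and let $W$ be an $n\times(m+1)$ standard Gaussian matrix. If $\Psi$ is ordered, then so are*
$$G\mapsto\Psi(\rho G+\omega I)\qquad\text{and}\qquad G\mapsto\mathbb E\,\Psi(G^{1/2}W^\top WG^{1/2}/n).$$
*Both operations also preserve nonnegativity of all the $\Psi_i$.*

*Proof.* Both maps are continuous and of polynomial growth.

For the first map, append $J$ eigenvalues $\omega/J$ to $\rho\Lambda$. As $J\to\infty$, their contribution to the Gram matrix tends to $\omega I$ in every $L^k$. The inequalities pass to the limit.

For the second map, take $G=Z\Lambda Z^\top$. Given $Z$, the argument of $\Psi$ has the law of $ZCZ^\top/n$, where $C$ is as in Lemma C.1 and is independent of $Z$. The matrix $ZU$ is standard Gaussian and independent of $(U,c)$. The new profile is therefore
$$\mathbb E\sum_kD_{ik}\,\Psi_k(\operatorname{diag}(c)/n).$$
For each $c$, the vector $(\Psi_k)$ is nondecreasing in $k$. Apply Lemma C.1 to its negative and average over $c$. $\square$

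Let $G_l$ be the Gram matrix of the features $f_l/\sqrt{n_l}$ on the $m+1$ inputs, so that $G_0=Z\Lambda Z^\top$. Given the earlier layers, the $n_l$ neurons of layer $l$ are independent $\mathcal N(0,\rho_lG_{l-1}+\omega_lI)$ vectors. By Lemma D.1 and induction, if $\Psi$ is ordered, then so is $G_0\mapsto\mathbb E[\Psi(G_L)\mid G_0]$.

It remains to identify an ordered map for each error. Let $K$ be the training block of $G_L$, let $K_x$ be its test column restricted to the training samples, and put
$$a=\begin{pmatrix}1\\-g(K)K_x\end{pmatrix}.$$
With $g(0)=-r'(0+)$, the function $g$ is bounded and continuous. The noiseless labels are $Z\bar\beta$, where $\mathbb E\bar\beta_i^2=p_i$. Label noise adds a target-independent multiple of $\sigma_\epsilon^2$ to the test and training errors, and does not affect the bias.

*Test error.* The noiseless residual is $a^\top Z\bar\beta$, so take $\Psi=aa^\top$. For $L=0$ its profile is $\sum_ke_{ki}$. It is ordered by Appendix B.1.

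*Bias.* The mean prediction is linear in the test input. By sign symmetry, the mean residual is $\sum_ib_i\bar\beta_iZ_{0i}$, where $b_i=\mathbb E[Z_{0i}\,a^\top z_i]$. Hence $B=\sum_ip_ib_i^2$. The $b_i$ form the profile of $\Psi=\mathbf e_0a^\top$, where $\mathbf e_0$ is the coordinate vector of the test sample.

For $L=0$ we have $b_i=\mathbb E\,r(S)_{ii}$. This is nonnegative, and it is ordered by Lemma C.1 applied to $S$. Lemma D.1 preserves both properties, so the $b_i^2$ are ordered at every depth.

*Training error.* Take $\Psi=r(K)^2/m$ on the training block and zero elsewhere. For $L=0$, let $K'$ be obtained from $K$ by swapping $\lambda_i$ and $\lambda_j$. Expanding in the eigenbases of the two matrices, and using that $r^2$ is nonincreasing, gives
$$\operatorname{tr}\big[(r(K)^2-r(K')^2)(K-K')\big]\le0 .$$
The expectation of the left side is $2m(\lambda_i-\lambda_j)(\Psi_i-\Psi_j)$. Hence $\Psi$ is ordered.

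The three comparisons for $p\succeq p'$ now follow from summation by parts. $\square$

## E PROOF OF THEOREM 3.3

**Lemma E.1.** *Let $\lambda_1\ge\dots\ge\lambda_d>0$, and let $Q_1,Q_2,\dots,Q_d$ be the Gram–Schmidt orthonormalization of independent $\mathcal N(0,\Lambda)$ vectors. For any real $p_1\ge\dots\ge p_d$, the numbers*
$$A_n=\mathbb E\,Q_n^\top\operatorname{diag}(p)\,Q_n$$
*are nonincreasing in $n$.*

*Proof.* Write the matrix of the first $n$ vectors as $U_n\operatorname{diag}(\sqrt c)V^\top$. Here $U_n$ is $d\times n$, $c_1\ge\dots\ge c_n>0$, and $V$ is Haar distributed on $O(n)$ independently of $(U_n,c)$.

The coordinates $\tilde Q_j=U_n^\top Q_j$, $j\le n$, depend only on $(c,V)$. Given $c$, their law is invariant under coordinate sign changes. Thus
$$A_j=\mathbb E\sum_{k\le n}\tilde p_k(\tilde Q_j)_k^2,\qquad\tilde p=D^\top p,\tag{S7}$$
and $\tilde p$ is nonincreasing by Lemma C.1.

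First take $n=2$. Then $\tilde Q_1$ is proportional to $(\sqrt{c_1}\cos\vartheta,\sqrt{c_2}\sin\vartheta)$ with $\vartheta$ uniform. Hence $\alpha=\mathbb E[(\tilde Q_1)_1^2\mid c]\ge1/2$, and
$$A_1-A_2=\mathbb E[(2\alpha-1)(\tilde p_1-\tilde p_2)]\ge0 .$$
Replacing $p$ by $-p$ shows that $A_1\le A_2$ when the weights and eigenvalues are oppositely ordered.

Now take any $n\ge2$. The basis dual to the columns of $\operatorname{diag}(\sqrt c)V^\top$ consists of the columns of $\operatorname{diag}(1/\sqrt c)V^\top$. Orthonormalizing it in reverse order gives $\tilde Q_n,\tilde Q_{n-1},\dots$, up to signs.

Given $c$, the pair $(\tilde Q_n,\tilde Q_{n-1})$ is therefore distributed, up to signs, as the first two Gram–Schmidt vectors for the covariance $\operatorname{diag}(1/c)$. The weights $\tilde p$ and the eigenvalues $1/c$ are oppositely ordered. The case already proved, together with Eq. (S7), gives $A_n\le A_{n-1}$. $\square$

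**Convexity.** With $W=W_1$, the approximation error at width $n$ is
$$\Delta_n=1-\rho_1\,\mathbb E\,\bar\beta^\top\Lambda^{1/2}W^\top(\rho_1W\Lambda W^\top+\omega_1I)^{-1}W\Lambda^{1/2}\bar\beta .$$
By bounded convergence, this is the limit as $J\to\infty$ of the expected squared distance from $(\bar\beta,0)$ to the span of $n$ independent Gaussian vectors with covariance $\rho_1\Lambda\oplus(\omega_1/J)I_J$.

By symmetry, that distance depends on the target only through the eigenspace averages of $p$. For large $J$, the appended eigenvalues are the smallest and carry zero weight, so the padded profile is aligned. The decrease in expected squared distance from width $n-1$ to width $n$ is $A_n$. Lemma E.1 gives convexity, which persists in the limit.

**Widths $n\le m$.** Given $W$ and $\beta$, the features and label are jointly Gaussian, and the predictor is ordinary least squares. An $n\times n$ standard Wishart matrix with $m$ degrees of freedom has expected inverse trace $n/(m-n-1)$ for $n\le m-2$. Therefore
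$$E(n)+\sigma_\epsilon^2=(\sigma_\epsilon^2+\Delta_n)\,\frac{m-1}{m-n-1}.$$
For $n=m-1$ and $n=m$ the expected inverse trace is infinite. So is the error, since $\omega_1>0$ implies $\Delta_n>0$.

For $n\le m-3$, the difference $E(n+1)-E(n)$ has the sign of
$$\kappa_n=\sigma_\epsilon^2+\Delta_n+(m-n-1)(\Delta_{n+1}-\Delta_n).$$
Since
$$\kappa_{n+1}-\kappa_n=(m-n-2)(\Delta_{n+2}-2\Delta_{n+1}+\Delta_n)\ge0,$$
the sign changes at most once, from negative to positive.

**Widths $n>m$.** Let $\bar K$ and $\bar k$ be the training block and test column of $\rho_1G_0+\omega_1I$. Let $\nu\ge\omega_1$ be the Schur complement of $\bar K$. Given the inputs, the test features equal $F\bar K^{-1}\bar k+\sqrt\nu\,\xi$, where $\xi$ is standard Gaussian and independent of $F$. Thus
$$\hat y=Y\bar K^{-1}\bar k+\sqrt\nu\,Y(F^\top F)^{-1}F^\top\xi .$$
The first term does not depend on $n$. The second is conditionally centered, with second moment
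$$\frac{\mathbb E[\nu\,Y\bar K^{-1}Y^\top]}{n-m-1}$$
for $n\ge m+2$. Its second moment is infinite for $n=m+1$. This proves the remaining claims. $\square$

## F PROOF OF PROPOSITION 3.2

Run both networks on the same $m+1$ inputs. Let $G_l$ and $G_l'$ be the Gram matrices for Eqs. (1) and (2). Limits of random variables in Steps 1 and 2 are in probability.

**Step 1: covariance of a layer.** We claim that, with probability tending to one, $\|G_l\|\le C$, the diagonal entries of $G_l$ are $s_l+o(1)$ uniformly, and its off-diagonal entries are $O(m^{-2/5})$. For $l=0$ this is Gaussian concentration.

Assume the claim for $G_{l-1}$. The neurons of layer $l$ are independent copies of $\sigma(\xi)$ with $\xi\sim\mathcal N(0,G_{l-1})$. They are centered, since $\sigma$ is odd. They are sub-Gaussian vectors with a bounded constant, since $\sigma$ is Lipschitz.

In the Hermite expansion of their covariance $\Phi_l$, only odd degrees occur. Degrees at least three contribute $O(m^{-6/5})$ to each off-diagonal entry, and hence $O(m^{-1/5})$ in Frobenius norm. The degree-one term and the diagonal then give
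$$\|\Phi_l-\rho_lG_{l-1}-\omega_lI\|\to0.\tag{S8}$$
The off-diagonal entries of $\Phi_l$ are $O(m^{-2/5})$. Bernstein's inequality and the norm bound for matrices with independent sub-Gaussian rows prove the claim for $G_l$. The same norm bound applies to $G_l'$.

**Step 2: resolvents.** We show that for every $\gamma>0$ and all unit vectors $u$ independent of the weights and the $\theta_l$,
$$u^\top\big[(G_l+\gamma)^{-1}-(G_l'+\gamma)^{-1}\big]u\to0.\tag{S9}$$
Taking $u$ uniformly random shows that (S9) also implies agreement of the normalized traces. By equicontinuity, both statements are locally uniform in $\gamma$.

Theorem 1 of Louart et al. (2018) states the following. Let $F=\sigma(WM)$ have $n$ rows, with $W$ standard Gaussian, $\sigma$ Lipschitz, $M$ deterministic of bounded norm, and all dimensions proportional. If $\Phi=\mathbb EF^\top F/n$, then
$$\Big\|\mathbb E(F^\top F/n+\gamma)^{-1}-\Big(\frac{\Phi}{1+\delta}+\gamma\Big)^{-1}\Big\|\to0,$$
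where $\delta$ is the nonnegative solution of
$$\frac{\delta}{1+\delta}=\frac1n\operatorname{tr}\Phi\big(\Phi+\gamma(1+\delta)\big)^{-1}.$$
Moreover, $u^\top(F^\top F/n+\gamma)^{-1}u$ is an $O(n^{-1/2})$-Lipschitz function of $W$, so it concentrates around its mean.

Apply this conditionally to layer $l$ of each network. For the linearized one, use the identity activation and $M=(\rho_lG'_{l-1}+\omega_lI)^{1/2}$. In the equation for $\delta$, the left side is strictly increasing and the right side is nonincreasing, and the solution is bounded. By Eq. (S8) and by (S9) at layer $l-1$, the two solutions differ by $o(1)$. This proves (S9) by induction from $G_0=G_0'$.

**Step 3: reduction to ridge regression.** In either network, condition on the weights and the training set. The prediction is an odd Lipschitz function of the Gaussian variables attached to the test point. Its Lipschitz constant is at most $\sup_s\sqrt s\,|g(s)|$ times a random variable with bounded moments. Hence, for any bounded $g$,
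$$\|\hat y\|_{L^4}\le C\sup_s\sqrt s\,|g(s)|,\tag{S10}$$
uniformly in the dimensions.

For a convex filter, $(1+s)g(s)$ is continuous on $[0,\infty]$. The functions $(1+s)/(\gamma+s)$ span a dense subspace of $C[0,\infty]$, because their $\gamma$-derivatives at $\gamma=1$ give all powers of $1/(1+s)$.

By Eq. (S10), we may thus assume that $g(s)=\sum_jc_j/(\gamma_j+s)$ is a finite sum. Adding a term with very large $\gamma_j$, we may also assume that $\sum_jc_j=1$.

Give the test point a noisy label $y_0$, which adds $\sigma_\epsilon^2$ to both errors. Let $\varrho_\gamma$ be the test residual of ridge regression. It now suffices to compare $\mathbb E\varrho_\gamma\varrho_{\gamma'}$ between the two networks. By Eq. (S10) once more, we may assume $\gamma\ne\gamma'$.

**Step 4: ridge residuals.** Let $y$ be the vector of all $m+1$ labels, and let $H_\gamma=(G_L+\gamma)^{-1}$. The leave-one-out identity gives $\varrho_\gamma=(H_\gamma y)_0/(H_\gamma)_{00}$.

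Put $\tau_\gamma=\operatorname{tr}(G'_L+\gamma)^{-1}/(m+1)$. The law of $G_L'$ is orthogonally invariant, so the $(0,0)$ entry of its resolvent is $\tau_\gamma+o(1)$ in probability. By (S9), the same holds for $(H_\gamma)_{00}$.

By Jensen's inequality, $1/\tau_\gamma\le\gamma+\operatorname{tr}G_L'/(m+1)$, which has bounded moments. So $(H_\gamma)_{00}/\tau_\gamma\to1$ in every $L^k$. Using Eq. (S10), exchangeability of the samples, and the resolvent identity,
$$\mathbb E\varrho_\gamma\varrho_{\gamma'}=\mathbb E\,\frac{(H_\gamma y)_0(H_{\gamma'}y)_0}{\tau_\gamma\tau_{\gamma'}}+o(1)=\mathbb E\,\frac{y^\top(H_\gamma-H_{\gamma'})y}{(\gamma'-\gamma)(m+1)\tau_\gamma\tau_{\gamma'}}+o(1).$$
The same formula holds for the linearized network, with $G_L'$ in place of $G_L$. Eq. (S9) with $u=y/\|y\|$, together with the moment bounds, shows that the two expressions differ by $o(1)$. The last assertion of the proposition follows from Theorem 3.1. $\square$
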